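# Best Action Selection with Dependent Rewards and Costs: Worst-Case Budgets for Monotone Criteria

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A player tries $K$ actions for $n$ rounds, sees a random reward and cost in every round, and must name the best action. Xia, Qin, Yu and Liu treated independent rewards and costs ranked by the ratio of their means. They left open both dependent observations and other definitions of "best". We take the two questions together. We allow every criterion that respects stochastic dominance, and we measure an instance by its margin $\varrho$, the Hellinger distance by which the outcome laws must move to change the winner.

For small $\varrho$ and error probability $\delta\le1/8$, we determine the budget needed in the worst case over criteria and instances. If the criterion depends only on the reward law and the cost law, and the dependence is arbitrary, this budget is $\Theta(K(\varrho^{-3}+\varrho^{-2}\ln(1/\delta)))$. Up to logarithmic factors, $\varrho^{-3}$ becomes $\varrho^{-2}\min\{\varrho^{-1},\gamma^{-1/2}\}$ when the maximal correlation is at most $1-\gamma$. Dependence therefore has a polynomial price.

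For criteria of the joint law, again up to logarithmic factors, the term is $\varrho^{-2}$ if the density relative to independence is bounded above and below, and $\varrho^{-4}$ if it is only bounded above. Without a restriction on the dependence, no finite budget suffices. For any fixed number $d\ge3$ of outcome coordinates, these two rates are exactly of order $\varrho^{-d}$ and $\varrho^{-2d}$. One parameter-free mechanism attains all the upper bounds.

**Keywords:** Bandit Algorithm, Dependence, Stochastic Dominance, Sample Complexity

## 1. INTRODUCTION

An advertiser in a pay-per-click auction is charged exactly when she is rewarded. A firm that rents a cloud machine by usage pays most in the hours when the machine does the most work. In both cases the reward and the cost of one trial are strongly dependent.

Neither buyer needs to rank her options by a ratio of means. She may care about a quantile of the reward, the tail of the cost, or the expected utility of her least satisfied client. These criteria share one property: larger rewards and smaller costs never hurt.

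Xia et al. [26] introduced best action selection for these two applications, with independent rewards and costs and the ratio criterion. Their directions for future work include dependence and other definitions of the best action. Dependence alone leaves their upper bounds intact, because their proofs control each mean separately. We show that the two extensions interact: once all monotone criteria are allowed, dependence changes the polynomial order of the budget.

**Model Setup** There are $K\ge2$ actions. Taking action $i$ produces an outcome $X\in[0,1]^d$ from an unknown law $P_i$, independently of the past. The first coordinate is the reward and each other coordinate is one minus a cost, so larger is always better. We fix $d\ge2$; the setting of [26] has $d=2$. The coordinates may be dependent.

Write $Pu=\int u\,dP$. We use two orders on laws.

- $P\preceq_J Q$ if $Pu\le Qu$ for every continuous coordinatewise nondecreasing $u$. This is the usual stochastic order.
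- $P\preceq_M Q$ if this holds for all such $u$ of the form $\sum_j a_j(x_j)$. Equivalently, every marginal of $Q$ dominates the corresponding marginal of $P$.

A criterion is a known map $V$ from laws to $[-\infty,\infty]$. It is a *joint criterion* if it is nondecreasing for $\preceq_J$, and a *marginal criterion* if it is nondecreasing for $\preceq_M$. Our only regularity assumption is that $V$ of an empirical law is a measurable function of the sample. The ratio of expected reward to expected cost is a marginal criterion. A quantile of the profit is a joint criterion.

The best action maximizes $V(P_i)$, and for the analysis we call it action 1. A mechanism $\mathcal M$ takes at most $n$ actions adaptively and returns $J_n$. Its error probability is $\mathscr E_n(\mathcal M)=\mathbb P\{J_n\ne1\}$.

Let $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The *margin* of action $i\ge2$ is

$$\varrho_i=\inf\big\{\max\{h(P_1,Q),h(P_i,Q')\}:\ V(Q)\le V(Q')\big\},\tag{1}$$

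where $Q,Q'$ range over all laws on $[0,1]^d$. Taking $Q=Q'=(P_1+P_i)/2$ shows that $\varrho_i<1$. We number the actions so that $\varrho_2\le\dots\le\varrho_K$, and call $\varrho_2$ the margin of the instance.

The mean of a coordinate moves by at most $h$, so for the ratio criterion (1) is at least the gap $\varrho_i$ of [26]. Distinguishing two laws at Hellinger distance $\varrho$ takes order $\varrho^{-2}$ samples. We ask how far selection can be from this benchmark.

We consider four classes of laws. Here $P^\otimes$ is the product of the marginals of $P$, $\gamma\in(0,1]$ and $\kappa>1$.

- $\mathcal P_{\rm all}$ contains all laws.
- $\mathcal P_{\rm cor}(\gamma)$ requires $\operatorname{Var}\sum_j a_j(X_j)\ge\gamma\sum_j\operatorname{Var}a_j(X_j)$ for all bounded measurable $a_j$. For $d=2$, this says that the maximal correlation of reward and cost is at most $1-\gamma$.
- $\mathcal P_{\rm two}(\kappa)$ requires $P^\otimes/\kappa\le P\le\kappa P^\otimes$.
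- $\mathcal P_{\rm up}(\kappa)$ requires only $P\le\kappa P^\otimes$.

**Proposed Mechanisms** We score an action by applying $V$ to its empirical law. We use this score in the uniform exploration and successive elimination mechanisms of [26], and in a halving mechanism with a geometric schedule. None of them needs the margin or any information about the dependence.

**Theoretical Results** Fix a type of criterion and a class of laws. Let $n^*(K,\varrho,\delta)$ be the least budget for which every criterion of that type has a mechanism with error at most $\delta$ on all instances from the class with margin at least $\varrho$. Put $\ell(\varrho)=\ln(e/\varrho)$, and define $N$ and $\bar N$ as follows.

| Row | Criteria | Laws | $N(\varrho)$ | $\bar N(\varrho)/N(\varrho)$ |
|---|---|---|---|---|
| (a) | marginal | $\mathcal P_{\rm all}$ | $\varrho^{-3}$ | $1$ |
| (b) | marginal | $\mathcal P_{\rm cor}(\gamma)$ | $\varrho^{-2}\min\{\varrho^{-1},\gamma^{-1/2}\}$ | $\ell(\varrho)^{3/2}$ |
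| (c) | joint | $\mathcal P_{\rm two}(\kappa)$ | $\varrho^{-d}$ | $\ell(\varrho)^4$ if $d=2$; $1$ if $d\ge3$ |
| (d) | joint | $\mathcal P_{\rm up}(\kappa)$ | $\varrho^{-2d}$ | $\ell(\varrho)^2$ if $d=2$; $1$ if $d\ge3$ |
| (e) | joint | $\mathcal P_{\rm all}$ | $\infty$ | |

Throughout, $c,C,\varrho_0$ are positive constants that depend only on $d$ and, in rows (c) and (d), on $\kappa$. Their values may change from line to line.

**THEOREM 1.** *Let $K\ge2$, $0<\delta\le1/8$ and $0<\varrho\le\varrho_0$. In rows (a)–(d),*

$$cK\Big(N(\varrho)+\frac{\ln(1/\delta)}{\varrho^2}\Big)\le n^*(K,\varrho,\delta)\le CK\Big(\bar N(\varrho)+\frac{\ln(1/\delta)}{\varrho^2}\Big),\tag{2}$$

*and the halving mechanism attains the upper bound. In row (e), $n^*(K,\varrho,\delta)=\infty$.*

Row (a) is tight in $K$, $\varrho$ and $\delta$ simultaneously. Row (c) shows that a reward–cost pair is the critical case. Under two-sided bounded dependence, every joint criterion meets the benchmark up to logarithms when there is one cost, and this fails as soon as there are two.

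The lower bounds are worst cases over criteria. They hold for minima of finitely many expected utilities, but we do not claim them for the ratio itself.

## 2. RELATED WORK

*Fixed budget setting:* The elimination schedule used in [26] is due to Audibert et al. [2]. Barrier et al. [3] analyze it for means in nonparametric models. Halving comes from median elimination [13] and sequential halving [17], and our third mechanism combines their designs.

*Rewards and costs:* The ratio criterion is studied further in [22]. Cayci et al. [6] allow correlated rewards and costs in regret minimization, and Li and Cheung [20] treat identification with random resource consumption. Xue et al. [27] study preferences over mean vectors. In these works the ranking depends on finitely many expectations.

*Other criteria:* Agrawal et al. [1] give asymptotically optimal identification methods for tail-risk measures. Regret for stable or continuous functionals of a scalar reward is treated in [5, 7]. Degenne and Serré [10] study optimal asymptotic rates for general testing and identification problems. The term $N(\varrho)$ in (2) is invisible in the limit $\delta\to0$.

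The closest idea comes from auction theory. Guo et al. [15, 14] learn monotone problems on *product* distributions by showing that an empirical law, suitably shaded, dominates a law that is information-theoretically close to the truth. Theorem 3 below is a statement of this kind for dependent coordinates. The product construction is unavailable there, and the rates are different.

Whether two-point Hellinger bounds are attainable is a classical question [11], studied more recently in [21, 9]. Polyanskiy and Wu [21] approach it by convex duality for linear functionals. Our analysis also uses Dudley's chaining for monotone sets [12] and the dyadic decomposition from isotonic regression [8, 16], where the exponents of rows (c) and (d) have counterparts. The lower bound uses a second-moment form of Wyner's soft covering argument [25]. To our knowledge, the selection rates under dependence in Theorem 1 are new.

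## 3. MECHANISMS

The *score* of a sample is $V(\hat P)$, where $\hat P$ is its empirical law. Ties are broken arbitrarily. Let $H(K)=\frac12+\sum_{j=2}^K\frac1j$.

**Algorithm 1: Uniform Exploration ($\mathcal M_{\rm U}$).** Take every action $\lfloor n/K\rfloor$ times. Return the action with the highest score.

**Algorithm 2: Successive Elimination ($\mathcal M_{\rm SE}$).** Start with all actions active. For $j=K,\dots,2$:

1. Bring each of the $j$ active actions up to $\lceil (n-K)/(jH(K))\rceil$ observations.
2. Remove the one with the lowest score.

Return the survivor. This schedule uses at most $n$ rounds [2, 26].

**Algorithm 3: Geometric Halving ($\mathcal M_{\rm GH}$).** Start with $K_0=K$ active actions. For $s=0,1,\dots$, while $K_s\ge2$:

1. Take $m_s=\lfloor\frac n{8K}(3/2)^s\rfloor$ fresh observations of each active action.
2. Keep the $K_{s+1}=\lceil K_s/2\rceil$ actions whose fresh samples score highest.

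Return the survivor. Every executed phase has $K_s=\lceil K/2^s\rceil\le2K/2^s$, so the number of rounds is at most $\frac n4\sum_s(3/4)^s=n$.

## 4. MECHANISM ANALYSIS

Fix one of rows (a)–(d). Let $\preceq$ denote $\preceq_M$ in rows (a) and (b), and $\preceq_J$ in rows (c) and (d).

**THEOREM 2.** *Consider a criterion and an instance from the row, and let $0<\varrho\le\varrho_2$. If $n\ge CK\bar N(\varrho)$, then*

$$\mathscr E_n(\mathcal M_{\rm U})\le Ke^{-cn\varrho^2/K},\qquad \mathscr E_n(\mathcal M_{\rm GH})\le8e^{-cn\varrho^2/K}.$$

*If $n-K\ge CH(K)\max_{j\ge2}j\bar N(\varrho_j)$, then*

$$\mathscr E_n(\mathcal M_{\rm SE})\le K^2\exp\Big\{-\frac{c(n-K)}{H(K)\max_{j\ge2}j\varrho_j^{-2}}\Big\}.$$

An empirical law can be singular with respect to the true law, so the margin does not directly control its score. We bridge this gap by enclosing the empirical law between two laws that are close to the truth.

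**THEOREM 3.** *Let $P$ belong to the class of the row, let $r\in(0,1]$, and let $\hat P$ be the empirical law of $m\ge C\bar N(r)$ independent draws from $P$. With probability at least $1-e^{-cmr^2}$, there are laws $Q^-,Q^+$ such that*

$$Q^-\preceq\hat P\preceq Q^+,\qquad h(P,Q^-)<r,\qquad h(P,Q^+)<r.\tag{3}$$

*Proof of Theorem 2.* Call a sample *$r$-regular* if the event of Theorem 3 holds for it. If samples of actions 1 and $i$ are both $r$-regular with $r\le\varrho_i$, then action 1 has the strictly higher score. Otherwise

$$V(Q_1^-)\le V(\hat P_1)\le V(\hat P_i)\le V(Q_i^+),$$

which gives $\varrho_i<r$ by (1). A union bound now proves the claim for $\mathcal M_{\rm U}$.

For $\mathcal M_{\rm SE}$, suppose that action 1 is removed when $j$ actions are active. Some active action has index $i\ge j$. Hence one of the actions $1,j,j+1,\dots,K$ has a sample that is not $\varrho_j$-regular at the sample size of that phase. This has probability at most $K\exp\{-c(n-K)\varrho_j^2/(jH(K))\}$. Sum over $j$.

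For $\mathcal M_{\rm GH}$, put $p_s=e^{-cm_s\varrho^2}$. If action 1 is removed in phase $s$, then either its own fresh sample or at least $K_s/2$ other fresh samples fail to be $\varrho$-regular. By Markov's inequality, this has conditional probability at most $3p_s$. Also $m_s\ge\frac n{16K}(1+s/2)$. With $x=cn\varrho^2/(16K)$, the error is therefore at most $3e^{-x}\sum_se^{-xs/2}$. This is at most $8e^{-x}$ when $x\ge1$, and the bound $8e^{-x}$ is trivial when $x<1$. □

We prove Theorem 3 in three steps.

**($\mathcal S1$) Duality.** For $\preceq_J$, let $\Phi$ consist of the continuous nondecreasing functions from $[0,1]^d$ to $[0,3]$. For $\preceq_M$, let $\Phi$ consist of the sums $\sum_ja_j(x_j)$ with each $a_j:[0,1]\to[0,3]$ continuous and nondecreasing. Put $b=1/(6d)$.

**LEMMA 4.** *For any law $P$ and any finitely supported law $R$, there are laws $Q^-\preceq R\preceq Q^+$ with*

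$$h^2(P,Q^\pm)\le Z:=\sup_{\phi\in\Phi}\big\{|(P-R)\phi|-b\operatorname{Var}_P\phi\big\}.$$

*Proof.* By the reflection $x\mapsto\mathbf 1-x$, it suffices to construct $Q^+$. We have

$$h^2(P,Q)=\sup_\psi F(Q,\psi),\qquad F(Q,\psi)=2-Q\psi-P(1/\psi),$$

where $\psi$ ranges over positive continuous functions. This follows from $\inf_{t>0}(qt+p/t)=2\sqrt{pq}$, truncation, and approximation by continuous functions in $L^1(P+Q)$.

The set $\mathcal C=\{Q:Q\succeq R\}$ is convex and weakly compact. The function $F$ is affine and continuous in $Q$, and concave and continuous in $\psi$. Sion's minimax theorem [23] gives

$$\min_{Q\in\mathcal C}h^2(P,Q)=\sup_\psi\min_{Q\in\mathcal C}F(Q,\psi).\tag{4}$$

Fix $\psi$ and $\varepsilon>0$. The function $\psi^*(x)=\max_{y\ge x}\psi(y)$ is continuous, nonincreasing and at least $\psi$. We construct $g\ge\psi$ such that

$$\max_{Q\in\mathcal C}Q\psi\ge Rg-\varepsilon.\tag{5}$$

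For $\preceq_J$, take $g=\psi^*$. Moving each atom $x$ of $R$ to a maximizer $y\ge x$ proves (5). Set $\phi=\min\{g,3\}$.

For $\preceq_M$, we can apply the same move to any coupling $\pi$ of the marginals of $R$. So the left side of (5) is at least $\max_\pi\pi\psi^*$. By Kantorovich duality [19], this maximum is the infimum of $Rg$ over the functions $g=\sum_ja_j(x_j)\ge\psi^*$ with continuous $a_j$. Choose such a $g$ within $\varepsilon$ of the infimum.

Replace $a_j(t)$ by $\min_{t'\le t}a_j(t')$. This does not increase $g$, and it preserves $g\ge\psi^*$ because $\psi^*$ is nonincreasing. Since $\sum_ja_j(1)>0$, we may add constants summing to zero so that every $a_j$ is positive. Set $\phi=\sum_j\min\{a_j,3\}$.

In both cases $0<\phi\le\min\{g,3d\}$, and a constant minus $\phi$ belongs to $\Phi$. At each point, either $\phi=g$ or $\phi\ge3$. In the first case, $\phi-2+1/g=(\phi-1)^2/\phi$. In the second, $\phi-2+1/g\ge(\phi-1)/2$. Either way,

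$$2-1/g\le\phi-b(\phi-1)^2.$$

Together with (5), this yields

$$\min_{Q\in\mathcal C}F(Q,\psi)\le P(2-1/g)-Rg+\varepsilon\le(P-R)\phi-bP(\phi-1)^2+\varepsilon\le Z+\varepsilon.$$

Let $\varepsilon\to0$ and apply (4). □

**($\mathcal S2$) Localization.** Define

$$S=\sup\{|(\hat P-P)\phi|:\ \phi\in\Phi,\ \operatorname{Var}_P\phi\le r^2\}.$$

Suppose that $S\le br^2$. If $\phi\in\Phi$ has standard deviation $\sigma>r$, then $(r/\sigma)\phi\in\Phi$, so $|(\hat P-P)\phi|\le br\sigma\le b\sigma^2$. Thus $Z\le br^2<r^2$ for $R=\hat P$, and Lemma 4 gives (3).

Bousquet's form of Talagrand's inequality [4] applies to a separable class of centered functions bounded by $B$ with variances at most $r^2$. It implies that, with probability at least $1-e^{-x}$,

$$S\le2\,\mathbb ES+r\sqrt{2x/m}+4Bx/(3m).$$

Take $B=3d$ and $x=cmr^2$ with $c$ small. Theorem 3 then follows from the next proposition.

**PROPOSITION 5.** *If $m\ge C\bar N(r)$, then $\mathbb ES\le br^2/4$.*

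**($\mathcal S3$) Proof of Proposition 5.** Let $\mathcal N(\varepsilon)$ denote the $L^2$ bracketing number of a class. We use two results from [24].

- (Theorem 2.7.5.) Monotone functions from $\mathbb R$ to $[0,1]$ satisfy $\ln\mathcal N(\varepsilon)\le C/\varepsilon$ under every probability measure.
- (Lemma 3.4.2.) If a class is bounded by $B$ and has second moments at most $r^2$, then, with $J=\int_0^r\sqrt{1+\ln\mathcal N(\varepsilon)}\,d\varepsilon$,

$$\mathbb E\sup_f|(\hat P-P)f|\le C\Big(\frac J{\sqrt m}+\frac{BJ^2}{r^2m}\Big).\tag{6}$$

We apply (6) to the centered functions in the definition of $S$. It shows that $m\ge CJ^2/r^4$ is enough.

*Row (a).* Add brackets for the $d$ summands. Centering at most doubles the size of a bracket, so $\ln\mathcal N(\varepsilon)\le C/\varepsilon$. Hence $J^2\le Cr$, and $m\ge Cr^{-3}$ suffices.

For the remaining rows, let $T$ apply the marginal quantile functions of $P$ coordinatewise. We may write $X=T(U)$, where $U$ has uniform marginals. In rows (c) and (d), we can take $U$ to have Lebesgue density $(dP/dP^\otimes)\circ T$, which obeys the bounds defining the class. Composition with $T$ preserves monotonicity, so from now on $P$ and $\hat P$ refer to $U$.

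Partition $(0,1)$ at the points $2^{-k}$ and $1-2^{-k}$, $k\ge1$. Number the resulting intervals $I_k$, $k\in\mathbb Z$, from left to right. The lengths of neighboring intervals differ by a factor of at most 2, and $\min\{t,1-t\}\ge|I_k|$ on $I_k$.

*Row (b).* Each centered summand $\alpha$ is nondecreasing, is bounded by 3, and satisfies $\int_0^1\alpha^2\le\rho^2$, where $\rho=r/\sqrt\gamma$. Monotonicity gives

$$-\rho/\sqrt t\le\alpha(t)\le\rho/\sqrt{1-t},$$

so $|\alpha|\le\rho/\sqrt{|I_k|}$ on $I_k$.

To bracket $\alpha$ with size $O(\varepsilon)$, use the bracket $[-3,3]$ on two end intervals of length of order $\varepsilon^2$. There remain $L=O(\ell(\varepsilon))$ intervals $I_k$. On each of them, brackets of $L^2(dt)$ size $\varepsilon/\sqrt L$ have log-cardinality at most $C\rho\sqrt L/\varepsilon$. Therefore

$$\ln\mathcal N(\varepsilon)\le C\rho\,\ell(\varepsilon)^{3/2}/\varepsilon,\qquad J^2\le C\rho r\,\ell(r)^{3/2}.$$

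So $m\ge Cr^{-2}\gamma^{-1/2}\ell(r)^{3/2}$ suffices. Row (a) supplies the other term of the minimum.

Rows (c) and (d) need a bound on boxes. A set is an *upper set* if its indicator is nondecreasing. For a half-open box $D$, let $W_D=\sup_A|(\hat P-P)(A\cap D)|$, the supremum being over upper sets. Put $\lambda=\ln(em)$ if $d=2$ and $\lambda=1$ if $d\ge3$.

**LEMMA 6.** *If $P$ has density at most $\kappa$ and $D$ has volume $v$, then*

$$\mathbb EW_D^2\le C\,\frac vm\big(1+\lambda^2(mv)^{1-2/d}\big).$$

*Proof.* If $mv<1$, use $W_D\le\hat P(D)+P(D)$, whose second moment is at most $Cv/m$. Now assume $mv\ge1$.

Divide $D$ into $2^{sd}$ congruent cells. Let $A_s$ be the union of the cells contained in $A$, and $B_s$ the union of the cells meeting $A$. Each diagonal chain of cells in direction $(1,\dots,1)$ contains at most one cell of $B_s\setminus A_s$. Hence $|B_s\setminus A_s|\le d2^{-s}v$.

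Both $A_s$ and $B_s$ are upper sets of the grid of cells. Such a set is described by one monotone lattice path in each two-dimensional slice, so there are at most $4^{2^{s(d-1)}}$ of them.

Put $A_{-1}=\emptyset$. For every $t\ge0$,

$$|(\hat P-P)(A\cap D)|\le\sum_{s=0}^t|(\hat P-P)(A_s\setminus A_{s-1})|+|(\hat P-P)(B_t\setminus A_t)|+P(B_t\setminus A_t).$$

For $s\ge1$ we have $A_s\setminus A_{s-1}\subseteq B_{s-1}\setminus A_{s-1}$. By Bernstein's inequality and a union bound, the largest deviation over $M$ sets of probability at most $p$ has $L^2$ norm at most $C(\sqrt{p\ln(2M)/m}+\ln(2M)/m)$. Thus

$$(\mathbb EW_D^2)^{1/2}\le C\sum_{s=0}^t\Big(\sqrt{\frac{v2^{s(d-2)}}m}+\frac{2^{s(d-1)}}m\Big)+Cv2^{-t}.$$

With $t=\lfloor d^{-1}\log_2(mv)\rfloor$, this is at most $C\lambda v(mv)^{-1/d}$. □

*Row (d).* Integrating over level sets gives $S\le3W_{[0,1)^d}$. By Lemma 6, $\mathbb ES\le C\lambda m^{-1/d}$. This is at most $br^2/4$ when $m\ge C\bar N(r)$.

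*Row (c).* Let $f$ be one of the centered functions in the definition of $S$. It is nondecreasing and bounded by 3. The lower bound on the density gives $\int f^2\le\kappa r^2$.

For a box $D=I_{k_1}\times\dots\times I_{k_d}$, let $D^+$ and $D^-$ be obtained by shifting every index by $+1$ and $-1$. Every value of $f$ on $D$ lies above all its values on $D^-$ and below all its values on $D^+$. Hence $f_D:=\sup_D|f|$ satisfies

$$f_D^2\le\frac1{|D^+|}\int_{D^+}f^2+\frac1{|D^-|}\int_{D^-}f^2,\qquad\text{so}\qquad\sum_D|D|f_D^2\le2^{d+1}\kappa r^2.\tag{7}$$

Integrating over level sets also gives $|(\hat P-P)(f\mathbf 1_D)|\le3f_DW_D$.

Let $\zeta$ be the largest power of two with $12d\kappa\zeta\le br^2/8$. The region outside $[\zeta,1-\zeta)^d$ has probability at most $2d\kappa\zeta$, so it contributes at most $br^2/8$ to $\mathbb ES$. The inner cube consists of at most $C\ell(r)^d$ boxes. Summing over these boxes, and using Cauchy–Schwarz, (7) and Lemma 6, we get

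$$\mathbb ES\le\frac{br^2}8+Cr\Big(\sum_D\frac{\mathbb EW_D^2}{|D|}\Big)^{1/2}\le\frac{br^2}8+Cr\Big(\frac{\ell(r)^d}m+\frac{\lambda^2}{m^{2/d}}\sum_D|D|^{1-2/d}\Big)^{1/2}.$$

If $d\ge3$, the last sum is at most $(\sum_k|I_k|^{1-2/d})^d\le C$, and $m\ge Cr^{-d}$ suffices. If $d=2$, the sum is at most $C\ell(r)^2$, and $m\ge Cr^{-2}\ell(r)^4$ suffices. This proves Proposition 5 and Theorem 3. □

## 5. LOWER BOUNDS

**THEOREM 7.** *The lower bound in (2) holds in rows (a)–(d), and $n^*(K,\varrho,\delta)=\infty$ in row (e), for $K\ge2$, $0<\delta\le1/8$ and $0<\varrho\le\varrho_0$. This remains true if the criteria are restricted to $V(Q)=\min_{u\in\mathcal U}Qu$, where $\mathcal U$ is a finite set of continuous nondecreasing utilities, additive in rows (a) and (b).*

One construction serves all five rows. Let $P_0$ be a law that gives mass $p>0$ to each of $2k$ *marked* points $z_1^\pm,\dots,z_k^\pm$. For $\sigma\in\{-1,1\}^k$, let $s_\sigma(z_l^\pm)=\pm\sigma_l$, and let $s_\sigma=0$ elsewhere. For $\eta\in(0,1]$, define

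$$P_\sigma=(1-\eta s_\sigma)P_0,\qquad\Delta=2\eta pk.$$

**LEMMA 8.** *Let $k\ge80$. Suppose that for every $\sigma$ there is a continuous nondecreasing $u_\sigma$ that equals $s_\sigma$ at the marked points, with $\operatorname{Var}_{P_0}u_\sigma\le v^2$ and $\max u_\sigma-\min u_\sigma\le B$. Then there is a set $\Sigma_-$ of sign vectors for which the criterion*

$$V(Q)=\min_{\sigma\in\Sigma_-}Q(u_\sigma-P_0u_\sigma)$$

*has the following property. Every mechanism with $n\le K/(256p\eta^2)$ has error at least $1/4$ on some instance whose laws are among the $P_\sigma$ and whose margin is at least*

$$\min\Big\{\frac\Delta{24v},\sqrt{\frac\Delta{8B}}\Big\}.\tag{8}$$

*Proof.* We split a code into two halves that look alike, and let the criterion separate them.

*Splitting.* The Gilbert–Varshamov bound gives at least $e^{k/8}$ sign vectors with pairwise inner products at most $k/2$. Form $q\ge e^{k/8}/4$ disjoint pairs of them. Using independent fair coins, put one member of each pair in $\Sigma_+$ and the other in $\Sigma_-$.

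Let $m=\lfloor1/(32p\eta^2)\rfloor$ and $L_\sigma=dP_\sigma^m/dP_0^m$. In $L^2(P_0^m)$,

$$\|L_\sigma\|^2=(1+2kp\eta^2)^m\le e^{k/16}.$$

Let $\bar L_\pm$ be the average of $L_\sigma$ over $\Sigma_\pm$. Cross terms between different pairs vanish on averaging over the coins, so

$$\mathbb E\|\bar L_+-\bar L_-\|^2\le2e^{k/16}/q\le8e^{-k/16}\le1/16.$$

Fix a split that satisfies this bound. The two mixtures of $m$-sample laws are then within total variation distance $1/8$.

*Margin.* We have $(P_\tau-P_0)u_\sigma=-2\eta p\langle\sigma,\tau\rangle$. Hence $V(P_\tau)\le-\Delta$ for $\tau\in\Sigma_-$, and $V(P_\tau)\ge-\Delta/2$ for $\tau\in\Sigma_+$.

For any laws $P,Q$ and $\bar u=u-Pu$,

$$(Q-P)u=\int\bar u\,(\sqrt{dQ}-\sqrt{dP})^2+2\int\bar u\,\sqrt{dP}\,(\sqrt{dQ}-\sqrt{dP}).$$

Since $P_\tau\le2P_0$, we have $\operatorname{Var}_{P_\tau}u_\sigma\le2v^2$. With $h=h(P_\tau,Q)$, Cauchy–Schwarz gives

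$$|V(Q)-V(P_\tau)|\le Bh^2+3vh.$$

This is less than $\Delta/4$ when $h$ is less than (8). So an instance with one action from $\Sigma_+$ and all others from $\Sigma_-$ has margin at least (8).

*Error.* In a reference experiment $\mathbb P_0$, give each action an independent uniform vector from $\Sigma_-$. In experiment $\mathbb P_i$, draw the vector of action $i$ from $\Sigma_+$ instead. Let $T_i$ be the number of rounds spent on action $i$.

Couple the two experiments so that the other actions' observations and the mechanism's randomness coincide, and the first $m$ observations of action $i$ coincide except with probability $1/8$. Then

$$\mathbb P_i\{J_n=i\}\le\mathbb P_0\{J_n=i\}+\mathbb P_0\{T_i\ge m+1\}+1/8.$$

The average of the right side over $i$ is at most $\frac1K+\frac n{K(m+1)}+\frac18\le\frac34$. Some instance therefore has error at least $1/4$. □

*Proof of Theorem 7.* It suffices to prove the two terms of the lower bound separately.

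*The confidence term.* This is the standard change of measure [18]. Let $V$ be the mean reward and let all costs be constant. Such laws belong to every class. When all rewards are Bernoulli$(1/2)$, at least $K/2$ actions are returned with probability at most $1/2$. One of them, say $i$, has $\mathbb ET_i\le2n/K$.

Raise the mean of action $i$ to $1/2+2\varrho$, where $\varrho\le1/8$. The resulting instance has margin at least $\varrho$. Each observation of action $i$ contributes at most $16\varrho^2$ to the KL divergence. If the error on this instance is at most $\delta$, data processing gives

$$32n\varrho^2/K\ge\tfrac12\ln(1/\delta)-\ln2\ge\tfrac16\ln(1/\delta).$$

For the other term we apply Lemma 8. We identify $\{0,\dots,M-1\}$ with an equally spaced grid from 0 to 1. Functions on a product grid are extended by multilinear interpolation, which preserves monotonicity, additivity and bounds.

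*Rows (a) and (b).* Read row (a) as $\gamma=0$. Put $\eta=336\varrho$ and $k=\lfloor\min\{\eta^{-1},\gamma^{-1/2}\}\rfloor$. If $k<80$, then $N(\varrho)\le C\varrho^{-2}$ and the confidence term already suffices. So assume $k\ge80$, and put $M=2k$ and $\theta=3\gamma\le1/2$.

Use the $M\times M$ grid in the first two coordinates and keep the others constant. Mark the antidiagonal $x_1+x_2=M-1$. Let $P_0$ be uniform on the antidiagonal with probability $1-\theta$, and uniform on the grid with probability $\theta$. Then $p\le1/(2k)$ and $\Delta\ge\eta/2$.

We check that $P_\sigma$ is in the class. Let $G$ be the uniform law on the grid. Since $\eta\le1/2$, we have $P_\sigma\ge(\theta/2)G$, and each marginal of $P_\sigma$ is at most $3/2$ times that of $G$. Therefore

$$\operatorname{Var}_{P_\sigma}\sum_ja_j\ge\frac\theta2\sum_j\operatorname{Var}_Ga_j\ge\frac\theta3\sum_j\operatorname{Var}_{P_\sigma}a_j,$$

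as required. Now define

$$u_\sigma(x)=s_\sigma(x_1,M-1-x_1)+2(x_1+x_2-M+1).\tag{9}$$

This function is additive. It is nondecreasing because its first term falls by at most 2 per grid step. It equals $s_\sigma$ on the antidiagonal and is bounded in absolute value by $4k$. Thus $P_0u_\sigma^2\le1+16\theta k^2\le49$, and we may take $v=7$ and $B=8k$.

As $k\le1/\eta$, the margin (8) is at least $\eta/336=\varrho$. Lemma 8 gives $n^*\ge Kk/(128\eta^2)\ge cKN(\varrho)$.

*The utilities for rows (c)–(e).* Choose a level $\Lambda=\{x:\sum_jx_j=t\}$ of the grid $\{0,\dots,M-1\}^d$. Mark all of its points, omitting one if their number is odd. Let $u_\sigma$ be $1$ above the level, $-1$ below it, and $s_\sigma$ on it. Distinct points of $\Lambda$ are incomparable, so $u_\sigma$ is nondecreasing, and we may take $B=2$. In each case below, $k\ge80$ once $M$ is large.

*Row (c).* Let $P_0$ be uniform on the grid, and choose a level with at least $M^{d-1}/d$ points. The density of $P_\sigma$ relative to $P_\sigma^\otimes$ lies between $(1-\eta)/(1+\eta)^d$ and $(1+\eta)/(1-\eta)^d$. So $P_\sigma\in\mathcal P_{\rm two}(\kappa)$ for a small constant $\eta$.

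Here $p=M^{-d}$, $\Delta\ge c/M$ and $v=1$. The margin is at least $c/M$, and more than $cKM^d$ rounds are needed. Take $M=\lfloor c/\varrho\rfloor$.

*Row (d).* Fix $\beta\in(0,1/2)$ with $(1-\beta)^{-d}\le\kappa$. Let $\Lambda$ be the level on which $\sum_j(M-1-x_j)=\lfloor\beta M\rfloor-1$. It has between $cM^{d-1}$ and $M^{d-1}$ points. Give weight 1 to points below $\Lambda$, weight $1/2$ to points on it, and weight 0 to points above it. Normalize these weights to obtain $P_0$, and take $\eta=1$.

The perturbed weights that define $P_\sigma$ are at most 1, so their total $w$ is at most $M^d$. Every axis-parallel line has at least $(1-\beta)M$ points below $\Lambda$. Hence every slice $\{x_j=\text{const}\}$ has weight at least $(1-\beta)M^{d-1}$, and

$$\frac{dP_\sigma}{dP_\sigma^\otimes}\le\frac{w^{d-1}}{((1-\beta)M^{d-1})^d}\le\kappa.$$

We have $p\le CM^{-d}$ and $\Delta\ge c/M$. Since $P_0$ has no mass above $\Lambda$,

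$$\operatorname{Var}_{P_0}u_\sigma\le P_0(u_\sigma+1)^2\le4P_0(\Lambda)\le C/M.$$

The margin is therefore at least $c/\sqrt M$, and more than $cKM^d$ rounds are needed. Take $M=\lfloor c^2/\varrho^2\rfloor$.

*Row (e).* Choose a level with at least $M^{d-1}/d$ points, let $P_0$ be uniform on the marked points, and take $\eta=1$. Then $\Delta=1$ and $v=1$, so the margin is at least $1/24$. More than $Kk/128$ rounds are needed, and $k\to\infty$ as $M\to\infty$. □

Theorem 1 follows from Theorem 7 and the bound for $\mathcal M_{\rm GH}$ in Theorem 2.

### 5.1 Discussions

Equation (9) explains the exponent 3. The reward part and the cost part of the utility are both steep, but they cancel on the outcomes that actually occur. Monotonicity then leaves $k$ free signs, and predicting the criterion takes order $k/\varrho^2$ samples. Moving mass $\varrho^2$ away from these outcomes changes the expected utility by up to order $k\varrho^2$. This must stay below the signal, which has order $\varrho$, so $k$ is limited to order $1/\varrho$.

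The usual confidence bands do not give this rate. Each empirical marginal distribution function is within about $m^{-1/2}$ of the true one. Moving that much mass to an endpoint gives enclosing laws with $h^2=O(m^{-1/2})$, and hence a budget of only $O(\varrho^{-4})$ per action. Lemma 4 does better because it uses the variance of the whole additive utility under the joint law.

The event in Theorem 3 does not involve $V$. When all samples of $\mathcal M_{\rm U}$ are $\varrho$-regular, the scores correctly order every pair of actions whose margin, defined as in (1), is at least $\varrho$. This holds for all criteria of the row at once. The player may therefore choose the criterion after exploring, or select several top actions when each has such a margin over all the unselected ones.

## 6. TWO EXTREME CASES

Let $d=2$.

*(Case 1) Reward and cost are independent.* These laws belong to $\mathcal P_{\rm cor}(1)$ and to every $\mathcal P_{\rm two}(\kappa)$. By Theorem 2, a budget of $CK\varrho^{-2}(\ell(\varrho)^4+\ln(1/\delta))$ suffices for every joint criterion. The Bernoulli instances in Section 5 show that order $K\varrho^{-2}\ln(1/\delta)$ is necessary. In the model of [26], arbitrary monotone criteria thus cost only logarithmic factors.

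*(Case 2) Cost equals reward.* The hard laws for row (a) have this form, because they are supported on the antidiagonal. The same is true for row (e) if we choose the antidiagonal as the level. So this simplest form of dependence already forces order $K\varrho^{-3}$ rounds for marginal criteria, and it rules out a finite worst-case budget for joint criteria.

## 7. CONCLUSION AND FUTURE WORK

We determined how dependence affects best action selection, in the worst case over monotone criteria at a given Hellinger margin. For one reward and one cost, the exponent of $1/\varrho$ is 2 under two-sided bounded dependence, 3 for marginal criteria under arbitrary dependence, and 4 for joint criteria under one-sided bounded dependence. Joint criteria under arbitrary dependence admit no finite bound. Scoring the empirical laws attains every finite exponent without knowledge of the dependence.

Three questions remain. The logarithmic factors in row (b), and in rows (c) and (d) for $d=2$, are not determined. We have not tracked the dependence on $d$, which matters when there are many resources. Finally, it would be useful to characterize the individual criteria for which dependence has a polynomial price.

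## REFERENCES

[1] S. Agrawal, W. M. Koolen, and S. Juneja. Optimal best-arm identification methods for tail-risk measures. In *NeurIPS*, 2021.

[2] J.-Y. Audibert, S. Bubeck, and R. Munos. Best arm identification in multi-armed bandits. In *COLT*, 2010.

[3] A. Barrier, A. Garivier, and G. Stoltz. On best-arm identification with a fixed budget in non-parametric multi-armed bandits. In *ALT*, 2023.

[4] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334, 2002.

[5] A. Cassel, S. Mannor, and A. Zeevi. A general approach to multi-armed bandits under risk criteria. In *COLT*, 2018.

[6] S. Cayci, A. Eryilmaz, and R. Srikant. Budget-constrained bandits over general cost and reward distributions. In *AISTATS*, 2020.

[7] J. Q. L. Chang. Asymptotic optimality of Thompson sampling for risk-averse bandits with sub-Gaussian rewards. arXiv:2606.09191, 2026.

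[8] S. Chatterjee, A. Guntuboyina, and B. Sen. On matrix estimation under monotonicity constraints. *Bernoulli*, 24, 2018.

[9] S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv preprint, 2025.

[10] R. Degenne and G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.

[11] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19, 1991.

[12] R. M. Dudley. Empirical and Poisson processes on classes of sets or functions too large for central limit theorems. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 61, 1982.

[13] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

[14] C. Guo, Z. Huang, Z. G. Tang, and X. Zhang. Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. In *COLT*, 2021.

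[15] C. Guo, Z. Huang, and X. Zhang. Settling the sample complexity of single-parameter revenue maximization. In *STOC*, 2019.

[16] Q. Han, T. Wang, S. Chatterjee, and R. J. Samworth. Isotonic regression in general dimensions. *Annals of Statistics*, 47, 2019.

[17] Z. Karnin, T. Koren, and O. Somekh. Almost optimal exploration in multi-armed bandits. In *ICML*, 2013.

[18] E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

[19] H. G. Kellerer. Duality theorems for marginal problems. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 67, 1984.

[20] Z. Li and W. C. Cheung. Best arm identification with resource constraints. In *AISTATS*, 2024.

[21] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

[22] Z. Qin, X. Gan, J. Liu, H. Wu, H. Jin, and L. Fu. Exploring best arm with top reward-cost ratio in stochastic bandits. In *INFOCOM*, 2020.

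[23] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

[24] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[25] A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21, 1975.

[26] Y. Xia, T. Qin, N. Yu, and T.-Y. Liu. Best action selection in a stochastic environment. In *AAMAS*, 2016.

[27] B. Xue, J. Cheng, Y. Wan, and S. Qiu. When more objectives make identification easier: The role of preferences and feedback. arXiv:2610.18577, 2026.
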